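# Functional Classification in Hilbert Spaces With and Without a Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau, Bunea, and Wegkamp (2005) classify an element of a separable Hilbert space by applying the $k$-nearest neighbor rule to its first $d$ Fourier coefficients. They choose $(d,k)$ on a validation sample and prove universal weak consistency under a summability condition on a penalty for large $d$. We show that the penalty can be removed. Suppose that distance ties are broken by appending an independent uniform coordinate, whose amplitude may be as small as any negative power of the sample size. Then unpenalized validation over all $d\ge1$, and over all $k$ up to half the training size, is universally strongly consistent. It also satisfies an oracle inequality that charges nothing for the dimension. For this classifier, and for the original one, we give necessary and sufficient conditions for universal consistency. In both cases weak and strong universal consistency are equivalent. For the original classifier, the smallest admissible penalty is determined by the rate-distortion function of a fair coin.

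*Key words and phrases.* Classification, nearest neighbors, data splitting, minimal penalty, tie-breaking, universal consistency.

## 1. Introduction

Let $X$ be a random element of an infinite dimensional separable Hilbert space $\mathcal X$, and let $Y\in\{0,1\}$ be its label. A classifier $\phi$ has probability of error $L(\phi)=\mathbb P\{\phi(X)\ne Y\}$, and the least possible value is the Bayes error $L^*$. If $\phi_n$ is built from $n$ independent copies of $(X,Y)$, then $L(\phi_n)$ is computed conditionally on these data. We call $\phi_n$ *weakly consistent* if $\mathbb EL(\phi_n)\to L^*$, and *strongly consistent* if $L(\phi_n)\to L^*$ almost surely. Either property is *universal* if it holds for all distributions of $(X,Y)$.

The $k$-nearest neighbor rule is universally consistent in $\mathbb R^d$ [Stone (1977)], but not in $\mathcal X$ [Cérou and Guyader (2006)]. Biau, Bunea, and Wegkamp (2005), henceforth BBW, restore consistency by filtering. They train the rule on the first $d$ coefficients of $\ell$ observations. They then choose $(d,k)$ by minimizing the error rate on the other $m=n-\ell$ observations plus a penalty $\lambda_d/\sqrt m$. Their main result, Theorem 2, gives universal weak consistency if

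$$\sum_{d\ge1}e^{-2\lambda_d^2}<\infty \tag{1}$$

and

$$\ell\to\infty,\qquad \frac{\log \ell}{m}\to0. \tag{2}$$

Their Theorem 4 gives strong consistency when, in addition, every finite vector of coefficients has a density. BBW point out that the choice of $\lambda_d$ is subjective and can hide useful coordinates. In their experiments they replace it by a cutoff on $d$.

Later work has gone in two directions. The first keeps the scheme of BBW. Rossi and Villa (2006) adapt it to support vector machines, under a condition of type (1). Fromont and Tuleau (2006), the work closest to ours, show under margin assumptions that a smaller or zero penalty is preferable. Hold-out bounds obtained by counting candidates, however, cover a zero penalty only when the list of dimensions is finite. The second direction changes the classifier. Hanneke, Kontorovich, Sabato, and Weiss (2021) and Györfi and Weiss (2021) construct prototype rules that are universally strongly consistent in every separable metric space; see Györfi, Pestov, Walk, and Weiss (2026) for a recent account. The existence of a strongly consistent rule in $\mathcal X$ is therefore known. To our knowledge, it was not known whether filtering needs any control of $d$, nor to what extent (1) and (2) are necessary.

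We answer both questions. With a standard randomized tie-breaking device, and with $k\le\lceil\ell/2\rceil$, neither a penalty nor a cutoff on $d$ is needed. Condition (2) alone gives strong consistency for every distribution, and it is necessary even for weak consistency. With ties broken by indices, as in BBW, a penalty is indispensable, and we determine exactly which penalties work. Condition (2) is again necessary, already for distributions on a line.

Several ingredients come from elsewhere. Tie-breaking by an additional random coordinate is described in Devroye, Györfi, and Lugosi (1996, Section 11.2). The idea that a small random perturbation spreads out the discontinuities of a family of algorithms appears in Gupta and Roughgarden (2017) and Balcan, Dick, and Vitercik (2018). Grünwald and Langford (2007) and Zhu and Srebro (2025) defeat weak penalties with many independent bad classifiers, in a setting where the candidates can be chosen freely. Here the candidates must be nearest neighbor rules trained on a single distribution. We produce them by combining Shannon's random coding argument with a multiscale construction in which many points share a few neighbors, in the spirit of the example of Preiss presented by Cérou and Guyader (2006).

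Section 2 treats the classifier without penalty, and Section 3 the original classifier. The proofs are in Section 4.

## 2. Consistent classification without a penalty

Fix a complete orthonormal system $\{\psi_j\}$ of $\mathcal X$, and write $x^{(d)}=(\langle x,\psi_1\rangle,\dots,\langle x,\psi_d\rangle)$. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$. Put $Z=(X,U)$, and let $\nu$ be the law of $Z$. The data $(Z_i,Y_i)$, $1\le i\le n$, are independent copies of $(Z,Y)$. The first $\ell$ form the training sample and the other $m$ the validation sample, where $\ell,m\ge1$ are deterministic functions of $n$.

For a deterministic amplitude $\sigma=\sigma_n\in[0,1]$ and points $z=(x,u)$, $z'=(x',u')$, set

$$\rho_d(z,z')=\|x^{(d)}-x'^{(d)}\|^2+\sigma^2(u-u')^2 .$$

Order the training points by $\rho_d(z,Z_i)$, breaking any remaining ties by indices. Let $\phi_{k,d}(z)=1$ if more than half of the first $k$ labels equal 1, and $\phi_{k,d}(z)=0$ otherwise. For $\sigma=0$ these are the rules of BBW. From now on $L(\phi)=\mathbb P\{\phi(Z)\ne Y\mid\text{data}\}$; appending $U$ does not change $L^*$. We write $\hat L(\phi)$ for the error rate on the validation sample.

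For $0<\sigma\le1$, define $\tilde\phi_n=\phi_{\tilde k,\tilde d}$ by any measurable choice

$$(\tilde d,\tilde k)\in\operatorname*{argmin}_{d\ge1,\ 1\le k\le\lceil\ell/2\rceil}\hat L(\phi_{k,d}). \tag{3}$$

The minimum is attained because $\hat L$ takes finitely many values. Although (3) compares infinitely many classifiers, the following oracle inequality holds.

**Lemma 1.** *For every distribution, every $n\ge2$, $0<\sigma\le1$ and $R\ge1$,*

$$\mathbb EL(\tilde\phi_n)\le\mathbb E\Big[\inf_{d\ge1,\ k\le\lceil\ell/2\rceil}L(\phi_{k,d})\Big]+4\,\mathbb P\{\|X\|>R\}+8\sqrt{\frac{\log(nR/\sigma)}{m}}. \tag{4}$$

In the oracle inequality of BBW, dimension $d$ costs an additional $\lambda_d/\sqrt m$, which is unbounded in $d$. There is no such term in (4). Suppose, for instance, that $m=\lfloor n/2\rfloor$, that $\sigma=n^{-a}$ for some $a\ge0$, and that $\|X\|$ has a finite moment of some positive order. Taking for $R$ a power of $n$ gives a remainder of order $\sqrt{\log n/n}$.

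Our first theorem needs no moment assumption.

**Theorem 2.** *Let $0<\sigma_n\le1$. The following statements are equivalent:*

(i) *$\tilde\phi_n$ is universally weakly consistent;*

(ii) *$\tilde\phi_n$ is universally strongly consistent;*

(iii) *$\ell\to\infty$ and $\log(\ell/\sigma_n)/m\to0$.*

If $\sigma_n$ is constant, or a negative power of $n$, then (iii) is exactly (2). For an even split one may even take $\sigma_n=e^{-\sqrt n}$.

The mechanism is that $\rho_d$ increases with $d$ to a finite limit. Two distances can still change order arbitrarily often as $d$ grows. After a random shift of size $\sigma^2$, however, the expected number of changes is at most a polynomial in $n$ times $\sigma^{-2}$.

The restriction $k\le\lceil\ell/2\rceil$ is used only to keep the $k$-th neighbor at a bounded distance. If $\|X\|\le R$ almost surely, the proof of (4) applies to the full range $k\le\ell$. This can always be arranged with $R=1$ by first applying the map $x\mapsto x/(1+\|x\|)$, which preserves $L^*$. The remainder in (4) is then distribution-free.

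## 3. Exact conditions for the penalized classifier

We now take $\sigma=0$ and allow a general deterministic penalty $\operatorname{pen}_n(d)\in[0,\infty]$. We assume only that

$$\lim_{n\to\infty}\operatorname{pen}_n(d)=0\quad\text{for each fixed }d. \tag{5}$$

Let $\hat\phi_n=\phi_{\hat k,\hat d}$, where $(\hat d,\hat k)$ is any measurable choice that minimizes

$$\hat L(\phi_{k,d})+\operatorname{pen}_n(d),\qquad d\ge1,\quad1\le k\le\ell, \tag{6}$$

to within $1/n$. This covers both selection rules of BBW, namely the penalty $\lambda_d/\sqrt m$ and the cutoff $d\le d_n$ with $d_n\to\infty$.

Let $\mathrm{KL}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $0\le t<1/2$, define

$$N_n(t)=\#\{d:\operatorname{pen}_n(d)\le t\},\qquad I(t)=\mathrm{KL}\big(\tfrac12-t\,\big\|\,\tfrac12\big).$$

Thus $I(t)$ is the rate-distortion function of a fair coin at distortion $1/2-t$.

**Theorem 3.** *Under (5), the following statements are equivalent:*

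(i) *$\hat\phi_n$ is universally weakly consistent;*

(ii) *$\hat\phi_n$ is universally strongly consistent;*

(iii) *condition (2) holds, and*

$$\limsup_{n\to\infty}\frac{\log N_n(t)}{m}\le I(t)\qquad\text{for all }0<t<\tfrac12. \tag{7}$$

In particular, the zero penalty fails for every split when $\sigma=0$. For the two selection rules of BBW, Theorem 3 reads as follows.

**Corollary 4.** (a) *Let $\operatorname{pen}_n(d)=\lambda_d/\sqrt m$ with $0\le\lambda_d<\infty$. If*

$$\sum_{d\ge1}e^{-c\lambda_d^2}<\infty\quad\text{for every }c>2, \tag{8}$$

*then $\hat\phi_n$ is universally strongly consistent for every split satisfying (2). If (8) fails, then $\hat\phi_n$ is not universally weakly consistent for $m=\lfloor n/2\rfloor$.*

(b) *With no penalty and a cutoff $d\le d_n$, where $d_n\to\infty$, the classifier is universally consistent, weakly or strongly, if and only if $\ell\to\infty$ and $(\log\ell+\log d_n)/m\to0$.*

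Part (a) contains Theorems 2 and 4 of BBW, without their density assumption. The penalty $\lambda_d=b\sqrt{\log d}$ satisfies (8) exactly when $b\ge1/\sqrt2$, and the smallest of these choices violates (1). In part (b), the sum of the two logarithms replaces their product in the sufficient condition of BBW.

## 4. Proofs

We first derive the theorems from Lemmas 5–10 below. Condition (2) implies $m\to\infty$ and $\log n=o(m)$. Hence, under (2), $\sum_ne^{-cm}<\infty$ for every $c>0$. For $\tilde\phi_n$ we set $\operatorname{pen}_n\equiv0$, so that $N_n(t)=\infty$. When an argument covers both classifiers, we denote the selected one by $\bar\phi_n$.

**Proof of Theorem 2.** Bounded convergence shows that (ii) implies (i).

Assume (iii), fix $0<\varepsilon<1/2$, and choose $R\ge1$ with $\mathbb P\{\|X\|>R\}\le\varepsilon$. We apply Lemma 6 with $\kappa=\lceil\ell/2\rceil$. Its condition (a) fails with probability at most $n^{-2}$. Its condition (b) holds for all large $n$ almost surely, by the law of large numbers. When both hold, Hoeffding's inequality bounds the conditional probability of

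$$\sup_{d\ge1,\ k\le\kappa}|\hat L(\phi_{k,d})-L(\phi_{k,d})|>2\varepsilon+1/n$$

by $6R^2n^8\sigma^{-2}e^{-2m\varepsilon^2}$, which is summable by (iii). By the Borel–Cantelli lemma, the supremum tends to zero almost surely. Together with Lemma 5, this gives (ii).

Assume (i). Lemma 7 gives $\ell,m\to\infty$. If (iii) fails, then $\ell/\sigma\ge e^{3cm}$ infinitely often, for some $c>0$. Lemma 9 with $t=0$ then contradicts (i). □

**Proof of Theorem 3.** Again (ii) implies (i).

Assume (iii). If $L^*=1/2$, every classifier has error $1/2$. Otherwise, fix $\gamma>0$ with $p=L^*+3\gamma<1/2$. By Lemma 5, Hoeffding's inequality and (5), almost surely

$$\hat L(\hat\phi_n)+\operatorname{pen}_n(\hat d)\le L^*+\gamma$$

for all large $n$. Suppose that this inequality holds and that $L(\hat\phi_n)\ge p$. Let $t$ be the largest multiple of $\gamma$ not exceeding $\operatorname{pen}_n(\hat d)$. Then $0\le t\le L^*+\gamma$, and some pair $(d,k)$ satisfies

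$$\operatorname{pen}_n(d)\le t+\gamma,\qquad L(\phi_{k,d})\ge p,\qquad \hat L(\phi_{k,d})\le p-(t+2\gamma). \tag{9}$$

For $0\le s\le p<1/2$,

$$\mathrm{KL}(p-s\|p)=\int_0^s\frac{(s-v)\,dv}{(p-v)(1-p+v)}\ge\int_0^s\frac{(s-v)\,dv}{(\frac12-v)(\frac12+v)}=I(s).$$

Apply Chernoff's bound conditionally on the training sample. It shows that (9) occurs with probability at most $\ell N_n(t+\gamma)e^{-mI(t+2\gamma)}$. This is summable by (2) and (7), because $I$ is strictly increasing. There are finitely many values of $t$, so $\limsup L(\hat\phi_n)\le L^*+3\gamma$ almost surely. This proves (ii).

Assume (i). Lemmas 7 and 10 give (2). If (7) fails at $t$, choose $c$ strictly between $I(t)$ and $\limsup m^{-1}\log N_n(t)$. In the notation of Lemma 9, we have $\ell\le S$ for large $n$, and $mS+M=e^{(c+o(1))m}$. That lemma therefore applies and contradicts (i). □

**Proof of Corollary 4.** We use $I(t)\ge2t^2$ and $I(t)/t^2\to2$ as $t\to0$. Put $G(s)=\#\{d:\lambda_d\le s\}$, so that $N_n(t)=G(t\sqrt m)$. Under (8), $G(s)=O(e^{cs^2})$ for every $c>2$, and (7) follows.

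Conversely, suppose that (7) holds with $m=\lfloor n/2\rfloor$. Since $G$ is monotone, $\limsup_{s\to\infty}s^{-2}\log G(s)\le I(t)/t^2$ for every $t\in(0,1/2)$. This upper limit is thus at most 2. Consequently, for $c>2$,

$$\sum_de^{-c\lambda_d^2}\le\sum_{s\ge1}G(s)e^{-c(s-1)^2}<\infty .$$

This proves (a). In (b), $N_n(t)=d_n$ for every $t$, so (7) says that $\log d_n=o(m)$. □

### 4.1. Upper bounds

The next lemma follows the differentiation approach of Devroye (1981). We include the proof because we need the result for an arbitrary sequence $\sigma_n$.

**Lemma 5.** *Let $\ell\to\infty$ and $\sigma_n\in[0,1]$. For every distribution and every $\varepsilon>0$, there exist $d\ge1$ and $p\in(0,1/2)$ such that, almost surely,*

$$\limsup_{n\to\infty}L(\phi_{\lceil p\ell\rceil,d})\le L^*+\varepsilon .$$

*Proof.* Let $L_d^*$ be the Bayes error of $(X^{(d)},Y)$. By martingale convergence, $L_d^*\to L^*$ (BBW, Lemma 5). Fix $d$ with $L_d^*\le L^*+\varepsilon/2$. Put $f(x)=\mathbb E[2Y-1\mid X^{(d)}=x^{(d)}]$ and $\phi_d^*=\mathbf 1_{\{f>0\}}$. Then

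$$L(\phi_{k,d})-L_d^*=\int|f|\,\mathbf 1_{\{\phi_{k,d}\ne\phi_d^*\}}\,d\nu. \tag{10}$$

For any Borel probability measure on $\mathbb R^d$, the averages of an integrable function over shrinking closed balls converge almost everywhere to its value at the center [Mattila (1995, Corollary 2.14)]. Fix $z=(x,u)$ such that $f(x)\ne0$, the point $x^{(d)}$ lies in the support of $X^{(d)}$, and this convergence holds for $f$ at $x^{(d)}$. Set

$$\zeta(y)=\operatorname{sgn}(f(x))(2y-1)-|f(x)|/2 .$$

There is an $r>0$ such that $\mathbb E[\zeta(Y)\mathbf 1_B(X^{(d)})]\ge0$ for all open or closed balls $B$ with center $x^{(d)}$ and radius at most $r$. We take the largest such $r$ in $\{1,1/2,1/3,\dots\}$. This choice is measurable in $x$, since it suffices to test closed balls of rational radius.

Let $\mathcal C$ consist of the sets $\{z':\rho_d(z,z')\le s\}$ and $\{z':\rho_d(z,z')<s\}$, for all $s\le r^2$ and all $\sigma\in[0,1]$. Their sections at fixed $u'$ are empty or are balls of the above kind. Hence $\mathbb E[\zeta(Y)\mathbf 1_C(Z)]\ge0$ for $C\in\mathcal C$. These sets are preimages of half-planes under one fixed map, so $\mathcal C$ is a Vapnik–Chervonenkis class. The uniform law of large numbers [Devroye, Györfi, and Lugosi (1996, Chapter 12)] gives, almost surely,

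$$\max_{j\le\ell}\ \sup_{C\in\mathcal C}\Big|\sum_{i\le j}\big(\zeta(Y_i)\mathbf 1_C(Z_i)-\mathbb E[\zeta(Y)\mathbf 1_C(Z)]\big)\Big|=o(\ell). \tag{11}$$

Put $p_0(z)=\mathbb P\{\|X^{(d)}-x^{(d)}\|^2+(U-u)^2\le r^2\}>0$. Let $0<p<p_0(z)$ and $k=\lceil p\ell\rceil$. Let $Z_j$ be the $k$-th neighbor of $z$, and put $s=\rho_d(z,Z_j)$. Almost surely, $s\le r^2$ for all large $n$. The indices of the $k$ nearest neighbors form the set

$$\{i\le j:\rho_d(z,Z_i)\le s\}\cup\{j<i\le\ell:\rho_d(z,Z_i)<s\}.$$

By (11), the sum of $\zeta(Y_i)$ over this set is at least $-o(\ell)$. The sum of $\operatorname{sgn}(f(x))(2Y_i-1)$ over the set is therefore at least $p\ell|f(x)|/2-o(\ell)$. Thus $\phi_{k,d}(z)=\phi_d^*(x)$ for all large $n$, almost surely.

Finally, choose $p\in(0,1/2)$ with $\nu\{f\ne0,\ p_0\le p\}\le\varepsilon/2$. The result follows from (10), Fubini's theorem and bounded convergence. □

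For a function $g$ of $(z,y)$, write $Pg$ for its mean under the law of $(Z,Y)$ and $P_mg$ for its average over the validation sample. The next lemma is the main step towards Theorem 2.

**Lemma 6.** *Let $0<\sigma\le1$, $R\ge1$ and $1\le\kappa\le\ell$. Suppose that the training sample satisfies*

(a) *$|U_i-U_{i'}|\ge n^{-4}$ for all $i\ne i'$;*

(b) *$\|X_i\|\le R$ for at least $\kappa$ indices $i$.*

*Then there is a family $\mathcal F$ of at most $6R^2n^8\sigma^{-2}$ functions, not depending on the validation sample and each taking values in an interval of length one, such that*

$$\sup_{d\ge1,\ k\le\kappa}|\hat L(\phi_{k,d})-L(\phi_{k,d})|\le\mathbb P\{\|X\|>R\}+\frac1n+\max_{g\in\mathcal F}(P_mg-Pg).$$

*Proof.* Let $B_d$ be the set of $z=(x,u)$ with $\|x\|\le R$ such that, for some $k\le\kappa$, the set of $k$ nearest neighbors of $z$ differs between dimensions $d$ and $d+1$. We claim that

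$$\sum_{d\ge1}\nu(B_d)\le\frac{5R^2n^6}{2\sigma^2}. \tag{12}$$

Put $T=5R^2$. If $\|x\|\le R$, then by (b) the first $\kappa$ neighbors of $z$ satisfy $\rho_d(z,Z_i)\le4R^2+1\le T$, in every dimension. If $z\in B_d$, then some index $i$ leaves the set of $k$ neighbors and some index $i'$ enters it. Since $\rho_d$ increases with $d$,

$$\rho_d(z,Z_i)\le\rho_d(z,Z_{i'})\le\rho_{d+1}(z,Z_{i'})\le\rho_{d+1}(z,Z_i)\wedge T.$$

By concavity of $s\mapsto s\wedge T$, it follows that

$$0\le\rho_d(z,Z_{i'})-\rho_d(z,Z_i)\le\Delta_{i,d}(x), \tag{13}$$

where

$$\Delta_{i,d}(x)=\big(\|x^{(d+1)}-X_i^{(d+1)}\|^2\wedge T\big)-\big(\|x^{(d)}-X_i^{(d)}\|^2\wedge T\big).$$

The middle term of (13) is affine in $u$, with slope $2\sigma^2(U_i-U_{i'})$. By (a), the set of $u$ satisfying (13) has length at most $n^4\Delta_{i,d}(x)/(2\sigma^2)$. Moreover, $\sum_d\Delta_{i,d}(x)\le T$. Summing over $d$ and over the at most $n^2$ pairs $(i,i')$, and integrating in $x$, proves (12).

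Now group the dimensions $d$ according to the integer part of $n\sum_{e<d}\nu(B_e)$. By (12), this partitions the positive integers into at most $3R^2n^7\sigma^{-2}$ intervals. For such an interval $J$, set

$$E_J=\{z:\|x\|>R\}\cup\bigcup_{e:\ e,\,e+1\in J}B_e .$$

Then $\nu(E_J)\le\mathbb P\{\|X\|>R\}+1/n$. Outside $E_J$, we have $\phi_{k,d}=\phi_{k,\min J}$ for all $d\in J$ and $k\le\kappa$.

Let $g^-_{k,J}$ and $g^+_{k,J}$ both equal $\mathbf 1_{\{\phi_{k,\min J}(z)\ne y\}}$ for $z\notin E_J$. For $z\in E_J$, let them equal 0 and 1, respectively. The error indicator of each $\phi_{k,d}$ with $d\in J$ lies between these two functions, and $P(g^+_{k,J}-g^-_{k,J})=\nu(E_J)$. The family of all $g^+_{k,J}$ and $-g^-_{k,J}$ has the required properties. □

**Proof of Lemma 1.** Put $\pi=\mathbb P\{\|X\|>R\}$ and $\kappa=\lceil\ell/2\rceil$. Condition (a) of Lemma 6 fails with probability at most $n^{-2}$. By Markov's inequality, (b) fails with probability at most $2\pi$.

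The difference $L(\tilde\phi_n)-\inf_{d,k}L(\phi_{k,d})$ is at most 1, and also at most twice the supremum in Lemma 6. By Hoeffding's lemma, the conditional expectation of the maximum over $\mathcal F$ is at most $\sqrt{\log|\mathcal F|/(2m)}$. The expected difference is therefore at most

$$4\pi+\frac3n+\sqrt{\frac{2\log(6R^2n^8\sigma^{-2})}{m}} .$$

For $n\ge2$, we have $\log(6R^2n^8\sigma^{-2})\le11\log(nR/\sigma)$ and $1/n\le\sqrt{\log(nR/\sigma)/m}$. Since $3+\sqrt{22}<8$, inequality (4) follows. □

### 4.2. Lower bounds

Each counterexample below is a single distribution, not depending on $n$. It works for every way of choosing among minimizers in (3) or (6).

**Lemma 7.** *If $\bar\phi_n$ is universally weakly consistent, then $\ell\to\infty$ and $m\to\infty$.*

*Proof.* Let $Y$ be a fair coin and $X=Y\psi_1$, so that $L^*=0$. With probability $2^{-\ell}$ all training labels are 0, and then every candidate has error $1/2$. Hence $\ell\to\infty$.

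Next suppose that $m$ is constant along a subsequence. Take $X=0$ and $\mathbb P\{Y=1\}=1/3$. The candidates $\phi_k=\phi_{k,d}$ do not depend on $d$, and $L(\phi)-L^*=\nu\{\phi=1\}/3$. With probability at least $q=9^{-m}$, all validation points and their nearest training points have label 1. On this event $\hat L(\phi_1)=0$. Once $\operatorname{pen}_n(1)+1/n<1/m$, this forces $\hat L(\bar\phi_n)=0$, and hence $\bar\phi_n(Z_{\ell+1})=1$.

By Hoeffding's inequality, $\mathbb P\{\phi_k(Z_{\ell+1})=1\}\le e^{-k/18}$. Choose $K$ with $\sum_{k>K}e^{-k/18}\le q/3$. The probability that some $k\le K$ satisfies both $\phi_k(Z_{\ell+1})=1$ and $\nu\{\phi_k=1\}<q/(3K)$ is at most $q/3$. Thus $\nu\{\bar\phi_n=1\}\ge q/(3K)$ with probability at least $q/3$, and consistency fails. □

A candidate could overfit the validation sample and still have nearly optimal error. The next lemma will exclude this in our examples.

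**Lemma 8.** *Let $C,\gamma>0$ and $\theta(C,\gamma)=(2e^{C+1})^{-1/\gamma}$. Let $\mathcal G$ be a family of at most $e^{Cm}$ measurable sets, determined by the training sample. With probability at least $1-e^{-m}$, every $G\in\mathcal G$ containing at least $\gamma m$ validation points has $\nu(G)\ge\theta(C,\gamma)$.*

*Proof.* Condition on the training sample. A set of measure less than $\theta=\theta(C,\gamma)$ contains at least $\gamma m$ validation points with probability at most $2^m\theta^{\gamma m}=e^{-(C+1)m}$. Apply the union bound. □

**Lemma 9.** *Let $\ell,m\to\infty$, $0\le t<1/2$ and $c>I(t)$. Put $S=\lceil e^{cm}\rceil$, $\Lambda=\ell\wedge S$ and $M=(m\Lambda)^3$. Suppose that, for infinitely many $n$,*

$$\sigma\le\ell/S^2,\qquad(\sigma>0\ \text{ or }\ \ell\le S),\qquad N_n(t)\ge mS+M. \tag{14}$$

*Then $\bar\phi_n$ fails to be weakly consistent for some distribution under which $X$ is bounded and independent of $Y$.*

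*Proof.* Since $\mathrm{KL}(\frac12+t\|\frac12)=I(t)<c$, we can choose $\delta>0$ such that

$$\tau=\tfrac12+t+4\delta<1,\qquad\mathrm{KL}(\tau\|\tfrac12-2\delta)<c. \tag{15}$$

Let $Y$ be independent of $X$, with $\mathbb P\{Y=1\}=1/2-\delta$. Then

$$L(\phi)-L^*=2\delta\,\nu\{\phi=1\}. \tag{16}$$

The coefficients of $X$ will consist of independent, finitely valued blocks $W_1,W_2,\dots$, placed at successive finite sets of indices. All other coefficients are zero. Block $W_j$ makes the classifier fail at one sample size $n_j$.

Suppose that $W_1,\dots,W_{j-1}$ have been defined, and call their joint values *clusters*. There are $q,b>0$ such that each cluster has probability at least $q$ and distinct clusters are at distance at least $b$. For $j=1$ there is a single cluster. We construct a block for each large $n$ satisfying (14). Limits are taken along these $n$, with the earlier blocks fixed.

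*Step 1: the block.* Put

$$H=\lfloor(\ell\wedge m)^{1/3}\rfloor,\qquad\omega=\Lambda/\ell,\qquad a=\begin{cases}1/S&\text{if }\ell\le S,\\ \sigma\omega&\text{if }\ell>S.\end{cases}$$

By (14), $0<a\le1/S$ and $\sigma\omega\le a$. Also, $H\to\infty$ and $\Lambda\ge H^3$ for large $n$.

Each point receives a random *type*. The type is one of $H$ *hubs*, each with probability $H^{-2}$, or one of $M$ *spokes*, each with probability $(1-1/H)/M$. Let $\chi_1,\dots,\chi_S$ be maps from spokes to hubs, to be chosen in Step 2. Let $\xi$ be uniform on $\{ai/n^4:1\le i\le n^4\}$ and independent of the type. The block takes values in $\mathbb R^M\times(\mathbb R^H)^S\times\mathbb R$. With $e_v,e_h$ denoting standard basis vectors, it equals

$$\begin{aligned}
&\big(0;\ ae_h,\ \dots,\ ae_h;\ \xi\big)&&\text{for hub }h,\\
&\big(2a\sqrt S\,e_v;\ ae_{\chi_1(v)},\ a(e_{\chi_2(v)}-e_{\chi_1(v)}),\ \dots,\ a(e_{\chi_S(v)}-e_{\chi_{S-1}(v)});\ \xi\big)&&\text{for spoke }v.
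\end{aligned}$$

Thus $\|W_j\|^2\le7Sa^2\le7/S$.

Place these $M+SH+1$ coordinates, in order, at indices $d$ that satisfy $\operatorname{pen}_n(d)\le t$ and exceed all indices used before. By (14), this is possible for large $n$. Let $d_s$ be the last index of the $s$-th copy of $\mathbb R^H$, and let $D$ be the last index of the block.

In dimension $d_s$, the inner product of the blocks of spoke $v$ and hub $h$ telescopes to $a^2\mathbf 1_{\{\chi_s(v)=h\}}$. Within one cluster, their squared distance is therefore

$$\Gamma_{s,v}-2a^2\mathbf 1_{\{\chi_s(v)=h\}},\qquad\text{where }\Gamma_{s,v}\le7Sa^2\text{ does not depend on }h. \tag{17}$$

Distinct spokes are at squared distance at least $8Sa^2$. Points in distinct clusters are at squared distance at least $b^2$, which exceeds $7Sa^2$ for large $n$.

*Step 2: some candidate overfits.* Consider a validation point $(X',U',Y')$. For each hub $h$, let $i(h)$ be the training point of type $h$ in the cluster of $X'$ that minimizes $\sigma|U_i-U'|$, with ties broken by indices. Call $h$ *useful* for the validation point if $i(h)$ exists, $\sigma|U_{i(h)}-U'|\le a$, and $Y_{i(h)}=Y'$. Call the validation point *good* if:

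1. its type is a spoke $v$ shared by no other validation point;
2. every training point of type $v$ satisfies $\sigma^2(U_i-U')^2\ge7Sa^2$;
3. at least $(1/2-2\delta)H$ hubs are useful for it.

A given validation point is good with probability tending to one. Indeed, condition 1 fails with probability at most $1/H+m/M$. If $\ell\le S$, condition 2 fails with probability at most $\ell/M\to0$. If $\ell>S$, it fails only if some training point of type $v$ has $|U_i-U'|<\omega\sqrt{7S}$. This has probability at most $2\ell\omega\sqrt{7S}/M=2S\sqrt{7S}/M\to0$.

For condition 3, fix $h$. A training point has the required cluster, has type $h$, and satisfies $|U_i-U'|\le\omega$ with probability at least $q\omega/H^2$. The first two requirements for usefulness thus fail with probability at most $e^{-q\Lambda/H^2}\le e^{-qH}$. Given all clusters, types and uniform variables, and given $Y'$, the labels $Y_{i(h)}$ are independent, and each equals $Y'$ with probability at least $1/2-\delta$. Markov's and Hoeffding's inequalities now show that condition 3 holds with probability tending to one. Consequently, the proportion of good validation points tends to one in probability.

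Suppose that $Z'=(X',U')$ is good, has type $v$, and that $h=\chi_s(v)$ is useful for it. By (17), $\rho_{d_s}(Z',Z_{i(h)})\le\Gamma_{s,v}-a^2$. Every training point with another cluster or another type has $\rho_{d_s}(Z',Z_i)\ge\Gamma_{s,v}$. Hence $Z_{i(h)}$ is the nearest neighbor of $Z'$, and $\phi_{1,d_s}(Z')=Y'$.

Now draw all the values $\chi_s(v)$ independently and uniformly. Usefulness and goodness depend only on the clusters, types, uniform variables and labels of the $n$ observations, and we condition on these. The events "$\chi_s(v)$ is useful" are independent over $s$ and over good points, and each has probability at least $1/2-2\delta$. If $(1-o(1))m$ points are good, then by Stirling's formula a given $s$ produces at least $\tau m$ of these events with probability at least

$$\exp\{-m[\mathrm{KL}(\tau\|\tfrac12-2\delta)+o(1)]\}.$$

There are $S\ge e^{cm}$ independent attempts, so by (15) one succeeds with probability tending to one. By averaging, we can fix deterministic maps $\chi_s$ such that

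$$\mathbb P\Big\{\min_{s\le S}\big[\hat L(\phi_{1,d_s})+\operatorname{pen}_n(d_s)\big]\le\tfrac12-4\delta\Big\}\to1 .$$

With probability tending to one, at least $(1/2-2\delta)m+1$ validation labels equal 1. When both events occur, $\hat L(\bar\phi_n)\le1/2-4\delta+1/n$, and therefore

$$\bar\phi_n=1\ \text{ at no fewer than }2\delta m\text{ validation points.} \tag{18}$$

This holds whatever the later blocks are.

*Step 3: such candidates have excess error.* For fixed $k$ and large $n$, there are at most $2(mS)^3$ distinct rules $\phi_{k,d}$ with $d\le D$, because zero coordinates have no effect. Each equals 1 at a given validation point with probability at most $e^{-2\delta^2k}$. By the union bound, with probability tending to one, all these rules with $k>m^2$ vanish at all validation points.

For large $n$, the rules with $k\le m^2$ and $d\le D$ number at most $e^{(3c+1)m}$. Put $\theta=\theta(3c+1,2\delta)$, which does not depend on $j$. By Lemma 8, with probability tending to one, the following holds for all $k$ and all $d\le D$:

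$$\phi_{k,d}=1\text{ at no fewer than }2\delta m\text{ validation points}\ \Longrightarrow\ \nu\{\phi_{k,d}=1\}\ge\theta. \tag{19}$$

*Step 4: the later blocks.* Let $Z'$ be a validation point or the independent test point $Z$, and let $i\ne i'$ be training indices. Given all other variables, at most two values of $\xi_i$ give $\rho_D(Z',Z_i)=\rho_D(Z',Z_{i'})$. The probability of any such tie is thus at most $(m+1)\ell^2/n^4\le1/n$. Hence there is an $\varepsilon_j>0$ such that, with probability at least $1-2/n$, all these pairs of values differ by more than $\varepsilon_j$.

Suppose that the later blocks together add at most $\varepsilon_j$ to any squared distance. On the event just described, $\phi_{k,d}$ then agrees with $\phi_{k,d\wedge D}$ at all validation points and at $Z$, for all $k$ and $d$. Applying (18) and (19) to the selected pair gives

$$\mathbb P\{\bar\phi_n(Z)=1\}\ge\theta(1-o(1))-2/n,$$

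where the $o(1)$ term does not depend on the later blocks.

Choose $n=n_j>n_{j-1}$ so large that the right side is at least $\theta/2$ and that

$$28/S\le2^{-j}\min(1,\varepsilon_1,\dots,\varepsilon_{j-1}).$$

Block $W_j$ adds at most $28/S$ to any squared distance. The last condition, imposed at every stage, therefore justifies the supposition on later blocks. It also makes $X$ a bounded element of $\mathcal X$. By (16), $\mathbb EL(\bar\phi_{n_j})-L^*\ge\delta\theta$ for all $j$. □

**Lemma 10.** *Assume (5), $m\to\infty$ and $\limsup(\log\ell)/m>0$. Then $\hat\phi_n$ fails to be weakly consistent for some distribution with $X\in\mathbb R\psi_1$.*

*Proof.* Identify $\mathbb R\psi_1$ with $\mathbb R$. The candidates $\phi_k=\phi_{k,d}$ do not depend on $d$. Choose $0<\alpha\le1/2$ such that $\sqrt\ell\ge e^{\alpha m}$ for infinitely many $n$, and consider only these $n$. Put $\delta=e^{-1/\alpha}/20$. The *signed mass* of a set $B$ is $\mathbb E[(2Y-1)\mathbf 1_B(X)]$.

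*Step 1: the distribution.* Spread mass $1-3\delta$ uniformly over $[0,1]$, and set $\mathbb P\{Y=1\mid X\}=1/2-\delta$ there. The remaining mass sits on atoms.

A *window* has a position $r$, an integer $A\ge1$, a weight $w$ and a pattern $\chi\in\{-1,1\}^A$. We extend the pattern by $\chi(0)=\chi(A+1)=0$. The window consists of:

- an atom at $-r$, with mass $2Aw$ and signed mass 0;
- atoms at $r+2(h-1)/A$ for $1\le h\le A+1$, with mass $w$ and signed mass $w(\chi(h)-\chi(h-1))/2$.

Its total mass is $(3A+1)w$, and its total signed mass is zero.

Level $j$ is attached to a sample size $n=n_j$ and has total mass $\beta_j$. Put $A=A_j=\lceil\alpha m\rceil$. The level contains one window for each of the $2^A$ patterns, all with weight $w=\beta_j/(2^A(3A+1))$. The windows are placed at $r=10,20,30,\dots$, level after level. We take $\beta_1=\delta/2$ and $\beta_{j+1}=\beta_j/(2n_j^2)$, so that $\sum_j\beta_j\le\delta$.

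Finally, an atom at 3 has mass $3\delta-\sum_j\beta_j\ge2\delta$ and signed mass $2\delta(1-3\delta)$. This cancels the signed mass of $[0,1]$.

The sample sizes are chosen recursively, with $A_1<A_2<\cdots$. In the next two steps we fix the earlier levels, and hence $\beta_j$, and let $n=n_j\to\infty$. All estimates are uniform in the later levels. Note that

$$w\sqrt\ell\ge\frac{\beta_je^{\alpha m}}{2^A(3A+1)}\to\infty. \tag{20}$$

*Step 2: every pattern is a candidate.* Call $((h-1)/A,h/A)$, $1\le h\le A$, the *cells* of level $j$. Seen from any $x\in[0,1]$, the points of $[0,1]$ are the closest. They are followed by the atom at 3, and then by the windows in order. If $x$ lies in cell $h$, a window of level $j$ is met in this order: its first $h$ positive atoms, its negative atom, and then its other positive atoms.

Fix such a window, and let $Q$ be the total mass that precedes it. The points closer to $x$ than $-r$ form an interval of mass $Q+hw\le Q+Aw$ and signed mass $w\chi(h)/2$. Adding the atom at $-r$ raises the mass above $Q+2Aw$.

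The empirical masses and signed masses of intervals in the training sample have error $O_{\mathbb P}(\ell^{-1/2})$, uniformly over intervals and distributions. By (20), this error is $o_{\mathbb P}(w)$. Take $k=\lfloor\ell(Q+3Aw/2)\rfloor$. With probability tending to one, for every $x$ in a cell, the $k$ neighbors of $x$ consist of all training points in the above interval and an initial segment, in index order, of those at $-r$.

The variables $2Y_i-1$ at $-r$ are independent fair signs. By Kolmogorov's maximal inequality, one of their partial sums exceeds $\ell w/4$ in absolute value with probability at most $16\,\mathbb P\{X=-r\}/(\ell w^2)$. The sum of these bounds over all windows of level $j$ is at most $16/(\ell w^2)\to0$. The vote at $x$ therefore has the sign of $\chi(h)$. Hence, with probability tending to one, every labeling of the $A$ cells is realized by some $\phi_k$.

Let $N$ be the number of cells that contain exactly one validation point, that point having label 1. Changing one observation changes $N$ by at most 2. A computation of the mean and the bounded differences inequality give, in probability,

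$$\frac Nm\to(\tfrac12-\delta)(1-3\delta)e^{-(1-3\delta)/\alpha}\ge\tfrac14e^{-1/\alpha}=5\delta .$$

Consider a candidate that equals 1 on these $N$ cells and 0 on the others. On $[0,1]$ it makes $N$ fewer validation errors than the constant 0. Outside $[0,1]$ there are only $(3\delta+o_{\mathbb P}(1))m$ validation points. Since $\operatorname{pen}_n(1)\to0$, it follows that, with probability tending to one,

$$\hat\phi_n=1\ \text{ at no fewer than }\delta m\text{ validation points in }[0,1]. \tag{21}$$

*Step 3: the selected rule has excess error.* Let $\ell_0$ be the number of training points in $[0,1]$. If $k\le\ell_0$, the $k$ neighbors of a point of $[0,1]$ all lie in $[0,1]$. The probability that some $\phi_k$ with $m<k\le\ell_0$ equals 1 at a validation point in $[0,1]$ is therefore at most $m\sum_{k>m}e^{-2\delta^2k}\to0$.

With probability at least $1-1/n$, no training point belongs to a level above $j$. Suppose this is so, and let $k>\ell_0$. Either the set of $k$ neighbors is the same for all $x\in[0,1]$, or it ends within one window, of some level $i\le j$, and depends only on the cell of level $i$ that contains $x$. In both cases, $\{\phi_k=1\}\cap[0,1]$ is a union of cells of one level $i\le j$, up to finitely many points.

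There are at most $2^{A+1}$ such unions. Together with the sets $\{\phi_k=1\}\cap[0,1]$ for $k\le m$, they form a family of at most $e^m$ sets when $n$ is large. Lemma 8 and (21) show that, with probability tending to one, $\hat\phi_n=1$ on a subset of $[0,1]$ of probability at least $\theta(1,\delta)$. On that event, $L(\hat\phi_n)-L^*\ge2\delta\,\theta(1,\delta)$.

Taking each $n_j$ large enough gives $\mathbb EL(\hat\phi_{n_j})-L^*\ge\delta\,\theta(1,\delta)$ for all $j$. □

## References

Balcan, M.-F., Dick, T., and Vitercik, E. (2018). Dispersion for data-driven algorithm design, online learning, and private optimization. In *59th IEEE Symposium on Foundations of Computer Science*, 603–614.

Biau, G., Bunea, F., and Wegkamp, M.H. (2005). Functional classification in Hilbert spaces. *IEEE Transactions on Information Theory*, 51:2163–2172.

Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 10:340–355.

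Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *The Annals of Statistics*, 9:1310–1319.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer-Verlag, New York.

Fromont, M. and Tuleau, C. (2006). Functional classification with margin conditions. In *Learning Theory (COLT 2006)*, Lecture Notes in Computer Science 4005. Springer.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149.

Gupta, R. and Roughgarden, T. (2017). A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46:992–1017.

Györfi, L., Pestov, V.G., Walk, H., and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22. arXiv:2010.00636.

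Hanneke, S., Kontorovich, A., Sabato, S., and Weiss, R. (2021). Universal Bayes consistency in metric spaces. *The Annals of Statistics*, 49:2129–2150.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, Cambridge.

Rossi, F. and Villa, N. (2006). Support vector machine for functional data classification. *Neurocomputing*, 69:730–742.

Stone, C.J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645.

Zhu, X. and Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.
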